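\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Ot}{\tilde{O}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{On the Number of Strategies in a Direct Reduction from\\ $k$-Player to $2$-Player Approximate Nash Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Feige and Talgam-Cohen reduce $\epsilon$-well-supported Nash equilibrium in a $k$-player game with $n$ strategies per player to the same problem in a bimatrix game with about $n^{k-1}$ strategies. Their reduction is direct: the solution is read off by renormalizing probabilities. We ask how many strategies a direct reduction needs. For every $k\ge3$ we give a polynomial-time direct reduction with $n^{(k+1)/3}$ strategies, up to a factor polynomial in $k$ and $\log(n/\epsilon)$. For three players the exponent drops from $2$ to $4/3$. In exchange, the bimatrix game must be solved to exponentially small error. Our reduction is also faithful, meaning that every equilibrium of the input is approximately represented in the output. We show that faithful direct reductions need $\Omega(n^{k/3})$ strategies, and nearly $n^{k/2}$ if they tolerate inverse-polynomial error.
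\end{abstract}

\section{Introduction}

This paper concerns the cost of simulating many players by two. Approximate Nash equilibrium in $k$-player normal form games reduces in polynomial time to the 2-player case \cite{DGP09,CDT09}. Feige and Talgam-Cohen \cite{FT10} showed that the reduction can be made \emph{direct}. The original pure strategies reappear in the bimatrix game, and renormalizing their probabilities in any approximate equilibrium solves the original game. Their construction spends one multiplication gadget on each profile of a player's opponents, so $n$ strategies per player become about $n^{k-1}$.

How small can the bimatrix game be? The input has $kn^k$ payoffs and an $N\times N$ game has $2N^2$, which suggests that the answer is $N\approx n^{k/2}$. We show that about $n^{(k+1)/3}$ strategies suffice. This exponent is below $k/2$ for every $k\ge3$. We also show that $\Omega(n^{k/3})$ strategies are necessary if the reduction may not discard equilibria.

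The saving comes from storing many input payoffs as the digits of one output payoff. Suppose that $k=3$, and that two of the players use strategies $p,q$, scaled to be integer vectors. The third player's payoffs are $p^TM_aq$ for $a=1,\dots,n$. For a large base $X$ these are the digits of the single number $p^T(\sum_aX^aM_a)q$. This number takes only $n$ multiplications of variables, and its digits can be read by bit extraction.

The difficulty is that bit extraction is brittle. If even one coordinate of $p$ is caught between two integers, the digits are meaningless. The usual remedy is to repeat the computation on shifted inputs and take an average or a median. With $\Theta(n)$ coordinates this needs $\Theta(n)$ repetitions, which brings us back to $n^2$ strategies.

Our main technical step avoids these repetitions. We follow a path whose vertices carry unverified \emph{claims} about expected payoffs. False claims create false solutions. We remove all of these by gluing together oppositely oriented copies of the graph, using just one linear combination of the claims at each vertex. The resulting graph is then drawn in the plane, where five repetitions suffice.

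\subsection{Preliminaries}

Let $[n]=\{1,\dots,n\}$, and let $\|v\|$ be the $\ell_1$ norm. The input is a game $G_k$ with $k\ge3$ players and $n\ge2$ pure strategies each, and an accuracy $0<\epsilon_k<1$. Payoffs of input and output games are rationals in $[0,1]$. A mixed profile is an \emph{$\epsilon$-well-supported Nash equilibrium} ($\epsilon$-WSNE) if every pure strategy in its support is within $\epsilon$ of a best response. ``Polynomial'' means polynomial in $|G_k|$ and $\log(1/\epsilon_k)$. The notation $\Ot(\cdot)$ hides a factor polynomial in $k$ and $\log(n/\epsilon_k)$. Throughout,
\[ K=n^{(k+1)/3}. \]

\paragraph{Discretization}
Let $L$ be the least power of two for which $\eta=k(4n)^{k-1}/L$ is at most $\epsilon_k/5$. Let $M^i[a,s]$ be $L$ times the payoff of player $i$ for playing $a$ against the pure profile $s$ of her opponents, rounded down. A \emph{grid point} is a vector $p=(p_{i,a})\in\{0,\dots,4L\}^{kn}$, and $p^i$ denotes the part that belongs to player $i$. Define
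\[ T_{i,a}(p)=\sum_s M^i[a,s]\prod_{j\ne i}p_{j,s_j}. \]
Let $b=\Ot(1)$ be the least integer with $2^b>L(4Ln)^{k-1}$, so that $0\le T_{i,a}<2^b$. Changing one opponent at a time shows that, for grid points $p$ and $q$,
\begin{equation}\label{eq:lip}
|T_{i,a}(q)-T_{i,a}(p)|\le\eta L^k\qquad\text{if } p\le q\le p+1\text{ entrywise.}
\end{equation}
We call $p$ \emph{good} if for every $i$ we have $L-n\le\|p^i\|\le L$, and $T_{i,a}(p)\ge\max_{a'}T_{i,a'}(p)-3\eta L^k$ whenever $p_{i,a}>0$.

\begin{fact}[Good Points]\label{fac:good}
(a) Let $p$ be good. If the support of a mixed profile $y$ is contained in that of $p$, and $\|y^i-p^i/L\|\le4n^2/L$ for all $i$, then $y$ is an $\epsilon_k$-WSNE.
(b) Let $y$ be a Nash equilibrium. Rounding the entries of $Ly$ up or down, while keeping each player's sum equal to $L$, gives a good point $p$.
\end{fact}

\begin{proof}
In both cases the expected payoff of strategy $a$ of player $i$ under $y$ differs from $T_{i,a}(p)/L^k$ by at most $1/L+(k-1)4n^2/L\le\eta$.
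\end{proof}

\paragraph{Circuits}
By a \emph{circuit} we mean a sequence of gates, each computing $\max\{0,\varphi\}$ for a rational affine function $\varphi$ of the inputs and the earlier gates. Any such affine function is called a \emph{register}, and the outputs are registers. The \emph{size} of a circuit is its number of gates. Thus linear combinations with fixed coefficients are free. All our circuits are constructed in polynomial time.

\subsection{Our Results}

The first definition is from \cite{FT10}, specialized to 2-player outputs.

\begin{definition}[Direct Reduction]
A \emph{direct reduction} maps $(G_k,\epsilon_k)$ to a bimatrix game $G_2$, an accuracy $0<\epsilon_2<1$, and, for each player of $G_k$, an injection of her pure strategies into those of one player of $G_2$. For every $\epsilon_2$-WSNE of $G_2$, restricting to the images of the injections and renormalizing must give an $\epsilon_k$-WSNE of $G_k$. We call this the \emph{recovered} profile.
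\end{definition}

We take $\epsilon_2$ to depend only on $k$, $n$ and $\epsilon_k$. We say that the reduction \emph{uses $N$ strategies} if neither player of $G_2$ ever has more than $N$ pure strategies.

A reduction with unlimited time could solve $G_k$ and hard-wire one answer. For lower bounds we therefore ask that no equilibrium be lost.

\begin{definition}[Faithful Reduction]
A direct reduction is \emph{faithful} if for every Nash equilibrium $y$ of $G_k$ there is an $(\epsilon_2/2)$-WSNE of $G_2$ whose recovered profile is entrywise within $\epsilon_k$ of $y$ and has support contained in that of $y$.
\end{definition}

\begin{theorem}[Main]\label{thm:main}
For all $k\ge3$, $n\ge2$ and $0<\epsilon_k<1$, there is a faithful direct reduction that uses $\Ot(n^{(k+1)/3})$ strategies. It is deterministic, and both its running time and $\log(1/\epsilon_2)$ are polynomial in $|G_k|$ and $\log(1/\epsilon_k)$.
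\end{theorem}

\begin{proof}
Theorem~\ref{thm:graph} encodes the good points as the ends of a graph, using the circuits of Theorem~\ref{thm:eval}. Lemmas~\ref{lem:plane} and~\ref{lem:poly} turn this graph into a polymatrix game with $\Ot(K)$ strategies in total, and Lemma~\ref{lem:bimatrix} turns that into a bimatrix game. The converse parts of these statements, together with Fact~\ref{fac:good}(b), give faithfulness.
\end{proof}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $k\ge3$, $n\ge2$ and $0<\epsilon_k<1$. If a faithful direct reduction, of any running time, uses $N$ strategies, then
\[ N=\Omega(n^{k/3})\qquad\text{and}\qquad N^2\log(2/\epsilon_2)=\Omega(n^k), \]
with absolute implied constants.
\end{theorem}

\begin{corollary}
For fixed $k\ge3$ and $\epsilon_k=1/\mathrm{poly}(n)$, there is a polynomial-time direct reduction whose output has $\Ot(n^{2(k+1)/3})=o(n^k)$ payoff entries, each of polynomial bit length. For fixed $n$, the least number of strategies used by a faithful direct reduction is $n^{k/3}$, up to a factor polynomial in $k$ and $\log(1/\epsilon_k)$.
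\end{corollary}

Our reduction gives up two features of \cite{FT10}. First, although it is direct in the formal sense, it uses a path-following argument internally. Second, its $\epsilon_2$ is exponentially small, where \cite{FT10} has $\epsilon_2=\mathrm{poly}(\epsilon_k/|G_k|)$. Some loss of this kind is forced: by Theorem~\ref{thm:lower}, a faithful reduction of our size has $\log(2/\epsilon_2)\ge n^{(k-2)/3}/\Ot(1)$. For fixed $k$, a factor of about $n^{1/3}$ separates our two bounds, and we do not close this gap.

\subsection{Related Work}

Direct reductions go back to Bubelis \cite{Bub79}, who reduced $k$ players to three exactly. The work closest to ours is \cite{FT10}, which uses $\Ot(n^{k-1})$ strategies. From it we take masking, the use of a median against brittleness, and the passage from polymatrix to bimatrix games. We know of no earlier study of the least possible number of strategies. The simulation of piecewise-linear circuits by games is standard \cite{DGP09,CDT09}.

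\paragraph{High-precision coefficients}
Packing a polynomial into an integer is Kronecker substitution \cite{GG13}. Bartlett et al.\ \cite{BMM98,BHLM19} store data in the digits of the weights of a neural network and retrieve it by bit extraction. Yarotsky \cite{Yar18} uses this idea to beat parameter counting in function approximation. Our lower bound follows the usual counting method based on Warren's theorem \cite{War68}. The same cubic count appears in the work of Foniok et al.\ \cite{FGKS14}, who show that $N$-dimensional P-matrix linear complementarity problems induce $2^{\Theta(N^3)}$ orientations of the cube.

\paragraph{Path following}
Our paths run through Kuhn's triangulation \cite{Kuh60}, with a homotopy coordinate as in \cite{Eav72}. Assigning one label to each step of a simplex is the cup product formula from topology. The planar drawing is a variant of those in \cite{HPV89,CD09}. The cancellation in Section~\ref{sec:cancel} is an integer form of the Fourier expansion of a point mass. It is suggested by the correspondence between PPAD and unary Nullstellensatz proofs \cite{GHJ22}, but we are not aware of its earlier use to shrink a reduction.

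\section{Evaluating Payoffs with Few Gates}

In this section we evaluate all expected payoffs at one point. At the same cost we evaluate one linear combination of payoffs taken at $n$ \emph{different} points.

\begin{theorem}[Packed Evaluation]\label{thm:eval}
For each player $i$, the following tasks have circuits of size $\Ot(K)$, with inputs and outputs in binary.
\begin{enumerate}
\item[(a)] Given a grid point $p$, compute $T_{i,1}(p),\dots,T_{i,n}(p)$.
\item[(b)] Let $p_1,\dots,p_n$ be grid points in which each difference $p_{a+1}-p_a$ is zero or a standard unit vector. Given $p_1$, the names of these differences, and integers $0\le\rho_a<3^b$, compute $\sum_a\rho_aT_{i,a}(p_a)$.
\end{enumerate}
\end{theorem}

\subsection{Standard Operations}

A Boolean gate, a maximum or a minimum costs $O(1)$ gates. If $\beta$ is a bit and a register $y$ lies in $[0,R]$, then $\beta y=\max\{0,y-R(1-\beta)\}$. This \emph{mask} costs one gate, however large $R$ is.

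Let $\lambda$ be an integer given by $r$ bits. Then $\lambda y$ costs $r$ masks. So does $2^\lambda y$, by applying $y\mapsto y+(2^{2^j}-1)\beta_jy$ for each bit $\beta_j$ of $\lambda$. Finally, an integer register $y\in[0,2^r)$ is converted to binary with $O(r)$ gates. Its top bit is $\max\{0,y-2^{r-1}+1\}-\max\{0,y-2^{r-1}\}$, and we subtract $2^{r-1}$ times this bit and continue.

\subsection{Construction}

Fix $t_1,t_2>0$ with $\lceil t_1\rceil+\lceil t_2\rceil\le k-1$. Put $\lceil t_2\rceil$ opponents of player $i$ on side 2, and the others on side 1. Each opponent $j$ gets a \emph{width} $w_j\in[n]$. On side $r$, we give width $n$ to $\lceil t_r\rceil-1$ players, width $\lceil n^{t_r-\lceil t_r\rceil+1}\rceil$ to one player, and width 1 to any others. The product $U_r$ of the widths on side $r$ lies in $[n^{t_r},2n^{t_r}]$, and
\[ D:=\prod_{j\ne i}\lceil n/w_j\rceil\le4n^{k-1-t_1-t_2}. \]

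Encode the strategies $s$ of opponent $j$ injectively by a \emph{slot} $\sigma_j(s)\in[w_j]$ and a digit in $\{0,\dots,\lceil n/w_j\rceil-1\}$. Let $\nu_j(s)$ be this digit times $\prod_{j'<j,\,j'\ne i}\lceil n/w_{j'}\rceil$. A profile $s$ of the opponents is then determined by
\[ \sigma(s)=(\sigma_j(s_j))_{j\ne i}\qquad\text{and}\qquad\nu(s)=\sum_{j\ne i}\nu_j(s_j)\in\{0,\dots,D-1\}. \]

Let $X=2^{4b}$. We pack the strategies and the payoffs as follows:
\[ \hat p^{\,j}[\sigma]=\sum_{s:\,\sigma_j(s)=\sigma}p_{j,s}X^{\nu_j(s)},\qquad
W_a[\sigma]=\sum_{s:\,\sigma(s)=\sigma}M^i[a,s]\,X^{D-1-\nu(s)}. \]
Let $x_r(p)$ be the tensor product of the vectors $\hat p^{\,j}$ on side $r$. We view $W_a$ as a $U_1\times U_2$ matrix.

\subsection{Correctness}

\begin{claim}[Digits]\label{cla:digits}
In base $X$, the number $x_1(p)^TW_a\,x_2(p)$ has at most $2D$ digits, each less than $2^b$. The coefficient of $X^{D-1}$ is $T_{i,a}(p)$.
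\end{claim}

\begin{proof}
The number equals
\[ \sum_{s,s':\,\sigma(s)=\sigma(s')}M^i[a,s]\Big(\prod_{j\ne i}p_{j,s'_j}\Big)X^{D-1-\nu(s)+\nu(s')}. \]
For a given exponent and a given $s'$ there is at most one $s$. Hence each coefficient is at most $L(4Ln)^{k-1}<2^b$. The exponent is $D-1$ exactly when $s=s'$.
\end{proof}

\begin{claim}[One Product]\label{cla:product}
For a fixed nonnegative matrix $W$, a register holding $x_1(p)^TWx_2(p)$ is computed from $p$ with $\Ot(n+U_1+U_2)$ gates.
\end{claim}

\begin{proof}
Start from the scalar 1 and tensor in the players of side 1, in order of increasing width. For each player $j$ we multiply every current register by the $n$ numbers $p_{j,s}$ and take linear combinations. This costs $\Ot(n)$ while there is one register, and $\Ot(U_1)$ for a player of width $n$. Multiplication by $W$ is free. Now contract with the players of side 2, in order of decreasing width. A player of width $n$ costs $\Ot(U_2)$, and the last player costs $\Ot(n)$.
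\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eval}]
For (a), take $t_1=k/3$ and $t_2=(k-1)/3$. This is allowed because $\lceil k/3\rceil+\lceil(k-1)/3\rceil=k-\lceil(k-2)/3\rceil$. Apply Claim~\ref{cla:product} to $W=\sum_aX^{2D(a-1)}W_a$. By Claim~\ref{cla:digits}, the result has at most $2Dn\le8K$ digits, and these include all the required values. Convert it to binary.

For (b), take $t_1=t_2=(k-2)/3$, so that $D\le4K$ and $nU_1,nU_2\le2K$. Let
\[ Z=\sum_a\rho_a\,x_1(p_a)^TW_a\,x_2(p_a). \]
Since $n\cdot3^b\cdot2^b<X$, there are no carries in base $X$. Thus $Z$ has at most $2D$ digits, and one of them is the answer. It remains to compute $Z$ with $\Ot(K)$ gates. If $k\ge5$ then $n^2\le K$, so we can write out every $p_a$ and apply Claim~\ref{cla:product} $n$ times.

If $k\in\{3,4\}$, then side 2 has one player and side 1 has at most two. Build $p_1$ from zero, one coordinate at a time, and continue to $p_2,\dots,p_n$. This gives a sequence $0=q_0,q_1,\dots$ of $O(n)$ points. Each update adds a binary number $\lambda$ to one named coordinate $(j,s)$, and so adds $\lambda X^{\nu_j(s)}$ to one entry of the packed vector of $j$.

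Along the sequence we maintain the packed vectors of side 1 and their tensor product. An update to side 1 adds, to one slice of the product, $\lambda X^{\nu_j(s)}$ times the other packed vector (or times 1, if there is none). Using masks, this costs $\Ot(U_1)$ gates. So all the vectors $x_1(q_t)$ cost $\Ot(nU_1)$.

Let $V_t=\rho_ax_1(q_t)^TW_a$ if $t$ is the position of $p_a$ in the sequence, and let $V_t=0$ at the other positions. These vectors cost $\Ot(nU_2)$. Summation by parts gives
\[ Z=\sum_tV_t\,x_2(q_t)=\sum_{t\ge1}\Big(\sum_{t'\ge t}V_{t'}\Big)\big(x_2(q_t)-x_2(q_{t-1})\big). \]
The inner sums are free. Each difference has at most one nonzero entry, of the form $\lambda X^{\nu_j(s)}$. Hence each term costs $\Ot(U_2)$ gates, and the total is $\Ot(K)$.
\end{proof}

\section{Following a Path with Unverified Claims}

In this section we encode the good points by a directed graph whose in-degrees and out-degrees are at most 1. An \emph{end} is a vertex of total degree exactly 1.

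\begin{theorem}[A Graph with Small Circuits]\label{thm:graph}
There is such a graph $H$ on $\{0,\dots,2^\ell-1\}$, with $\ell=\Ot(n)$, that has the following properties.
\begin{enumerate}
\item Successors and predecessors, and whether they exist, are computed by circuits of size $\Ot(K)$.
\item Vertex $0$ is an end with an outgoing arc.
\item Every other end has a good point written in a fixed field of its binary name. Conversely, every good point occurs in this way.
\end{enumerate}
\end{theorem}

\subsection{States and Ports}

To the $kn$ \emph{strategy coordinates} $(i,a)$ we add a \emph{value coordinate} $(i,0)$ for each player. Number these $d=k(n+1)$ coordinates so that $(i,1),\dots,(i,n)$ are consecutive. Add a \emph{time} coordinate $d+1$. The \emph{box} is $\{0,\dots,4L\}^d\times\{0,1\}$. The functions $T_c$ and the notion of a good point refer only to the strategy coordinates.

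For $c\in[d]$, the \emph{$c$-label} of a point $q$ of the box is a bit. If $c$ is a strategy coordinate, the label also depends on an integer $z\in[0,2^b)$, the \emph{claim}, which is \emph{true} if $z=T_c(q)$. The label is given by the first rule that applies:
\begin{itemize}
\item If $q_c=0$, it is 0.
\item If $q_c=4L$ or the time is 0, it is 1.
\item If $c=(i,a)$ is a strategy coordinate, it is 1 exactly when $\min\{z/L^k,2\}<q_{i,0}/L-1$.
\item If $c=(i,0)$, it is 1 exactly when $\sum_{a\in[n]}q_{i,a}<L$.
\end{itemize}

\begin{definition}[State]
A \emph{state} consists of the following.
\begin{itemize}
\item A \emph{staircase} $q_0,\dots,q_{d+1}$ in the box. Its $t$-th step, from $q_{t-1}$ to $q_t$, adds 1 to coordinate $\pi(t)$, where $\pi$ is a permutation of $[d+1]$.
\item A step $g\in[d+1]$, called the \emph{gap}. The other $d$ steps are \emph{assigned}, in order, to $c=1,\dots,d$.
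\item For each strategy coordinate $c$, a claim at each endpoint of the step assigned to $c$.
\end{itemize}
For every $c\in[d]$, the $c$-labels at the two endpoints of the step assigned to $c$ must differ.
\end{definition}

The claims in a state need not be true. The \emph{error vector} $e\in\mathbb Z^h$, where $h=2kn$, lists each claim minus its true value. Let $\Delta_c=\pm1$ be the change of the $c$-label along the step assigned to $c$. Each state has a \emph{left port} and a \emph{right port}. The right port has sign $\sgn(\pi)(-1)^g\prod_c\Delta_c$, and the left port has the opposite sign.

A state is described by $\Ot(n)$ bits. It can be recognized, and its signs computed, with $\Ot(n)$ Boolean gates. Indeed, a sorting network checks that $\pi$ is a permutation and finds its inverse and its parity. After that, a given coordinate of any $q_t$ costs one comparison.

\begin{lemma}[Types of Ports]\label{lem:ports}
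The ports can be divided into four types.
\begin{itemize}
\item \emph{Matched} ports come in pairs, with opposite signs and equal error vectors.
\item A \emph{refuted} port comes with an index $l$ such that $e_l\ne0$.
\item At a \emph{final} port, $q_0$ is good.
\item There is exactly one \emph{initial} port, and it has $e=0$.
\end{itemize}
A circuit of size $\Ot(K)$ computes the type, and the partner or the index $l$.
\end{lemma}

\begin{proof}
There are three cases. The first and the last each use $O(k)$ applications of Theorem~\ref{thm:eval}(a), and all remaining work takes $\Ot(n)$ Boolean gates.

\emph{Case 1: a left port with $g>1$, or a right port with $g\le d$.} Put $c=g-1$ or $c=g$, respectively. Steps $c$ and $c+1$ are the gap and the step assigned to $c$, in some order. They span a unit square with lowest corner $q_{c-1}$ and highest corner $q_{c+1}$. If one of the claims of $c$ is false, the port is refuted. Otherwise, give the four corners their $c$-labels, using true claims.

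Each side of the square whose endpoints have different labels defines a port as follows. Route the staircase from $q_{c-1}$ to $q_{c+1}$ through this side. Assign the side to $c$, with true claims, and make the other step of the route the gap. Keep the rest of the state. Take the left port if the gap is step $c+1$, and the right port if it is step $c$. The given port is one of these, and all of them have the same error vector.

For either position of the gap, the sign is $\sgn(\pi)(-1)^c\prod_{c'}\Delta_{c'}$. Switching to the other route reverses $\sgn(\pi)$. So, up to a common factor, the sign is the change of the label along the side as we walk around the square. Walk from the lowest corner, starting in the direction of smaller index. The nonzero changes alternate, and we match each change $0\to1$ with the next change $1\to0$ in cyclic order.

\emph{Case 2: any other port whose gap is not the time step.} This is a left port with $g=1$ or a right port with $g=d+1$. Coordinate $\gamma=\pi(g)\le d$ is constant along the assigned steps. It is neither $0$ nor $4L$ there, because the $\gamma$-label changes on one of these steps. So we can move the gap to the other end of the staircase and stay in the box, keeping all assigned steps and claims. This matches left ports having $g=1$ with right ports having $g=d+1$. Both $\sgn(\pi)$ and $(-1)^g$ are multiplied by $(-1)^d$, so the two ports have opposite signs.

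\emph{Case 3: the remaining ports.} Now all assigned steps lie at the same time. If that time is 0, then the step assigned to $c$ must take coordinate $c$ from 0 to 1. Hence $q_0=0$, $\pi$ is the identity and $g=d+1$. We hard-wire the true claims of this staircase. The port is initial if all its claims are true, and refuted otherwise.

If that time is 1, put $p=q_0$ and compute every $T_c(p)$. If some claim of some $c$ is more than $\eta L^k$ away from $T_c(p)$, then it is false by \eqref{eq:lip}, and the port is refuted. Otherwise we declare the port final, and show that $p$ is good.

Fix $i$, and write $t_a=\min\{T_{i,a}(p)/L^k,2\}$, $v=p_{i,0}/L-1$ and $\Sigma=\sum_{a\in[n]}p_{i,a}$. Each assigned step has an endpoint with label 1 and an endpoint with label 0, both between $p$ and $p+1$. Since $1/L\le\eta$, we get, for all $a\in[n]$,
\begin{align*}
\text{(i)}&\ \ p_{i,a}=4L-1\ \text{ or }\ t_a\le v+2\eta, & \text{(ii)}&\ \ p_{i,a}=0\ \text{ or }\ t_a\ge v-\eta,\\
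\text{(iii)}&\ \ p_{i,0}=4L-1\ \text{ or }\ \Sigma<L, & \text{(iv)}&\ \ p_{i,0}=0\ \text{ or }\ \Sigma\ge L-n.
\end{align*}
If $p_{i,0}=4L-1$, then $v-\eta>2$, so (ii) gives $\Sigma=0$, contradicting (iv). If $p_{i,0}=0$, then $v+2\eta<0$, so (i) gives $\Sigma\ge L$, contradicting (iii). Hence $L-n\le\Sigma<L$ for every player. It follows that $t_a=T_{i,a}(p)/L^k$ and that no $p_{i,a}$ equals $4L-1$. Now (i) and (ii) show that $p$ is good.
\end{proof}

\subsection{Cancelling False Claims}\label{sec:cancel}

Joining the two ports of each state, and joining matched ports, produces paths and cycles. Some paths stop at refuted ports. To repair this we take many signed copies of each state. The copies of a state with $e\ne0$ will cancel in pairs, and knowing one index $l$ with $e_l\ne0$ will be enough to find the pairing. Using two coprime moduli lets the copies of the initial port add up to exactly 1.

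By the Chinese remainder theorem, there are positive integers $R_2,R_3<6^{bh}$ with
\[ 2^{bh}\mid R_2,\qquad 3^{bh}\mid R_3,\qquad R_2=R_3+1. \]
For $\theta\in\{2,3\}$ and $0\le j<R_\theta$, let $\rho$ be the vector of the $h$ lowest digits of $j$ in base $\theta^b$. Changing these digits keeps $j$ in its range. Define
\[ \chi(\theta,j,e)=\begin{cases}
+1&\text{if }\rho\cdot e\equiv0\pmod{\theta^b},\\
-1&\text{if }\rho\cdot e\equiv\theta^{b-1}\pmod{\theta^b},\\
0&\text{otherwise.}\end{cases} \]
A port with error vector $e$ has one \emph{copy} for each $(\theta,j)$ with $\chi\ne0$. The sign of the copy is the sign of the port times $(-1)^\theta\chi$. We pair copies as follows.
\begin{itemize}
\item \emph{Matched port.} Pair copy $(\theta,j)$ with copy $(\theta,j)$ of the partner.
\item \emph{Refuted port.} Since $0<|e_l|<2^b$, the number $e_l$ generates a nonzero subgroup of $\mathbb Z/\theta^b\mathbb Z$. Every such subgroup contains $\theta^{b-1}$. Let $\mu$ be the least positive solution of $\mu e_l\equiv\theta^{b-1}\pmod{\theta^b}$. Adding $\mu$ to the digit $\rho_l$, modulo $\theta^b$, is a bijection from the copies of this port with $\chi=1$ to those with $\chi=-1$. Pair them by this bijection.
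\item \emph{Initial port.} Here $e=0$, so $\chi=1$ always. Pair $(2,j+1)$ with $(3,j)$ for $0\le j<R_3$.
\end{itemize}
In each case, paired copies have opposite signs. The unpaired copies are the copies of final ports and the copy $(2,0)$ of the initial port.

\subsection{Correctness}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Take the copies as vertices. For each state and each $(\theta,j)$ with $\chi\ne0$, the two ports give a negative and a positive copy. Draw an arc from the negative one to the positive one. For each pair formed in Section~\ref{sec:cancel}, draw an arc from the positive copy to the negative one. All in-degrees and out-degrees are at most 1, and the ends are exactly the unpaired copies.

For each good point, add two new vertices that carry it, joined by an arc. Goodness is tested by Theorem~\ref{thm:eval}(a). Give the unpaired initial copy the otherwise unused name 0, and reverse all arcs if it is a sink. Unused names are isolated vertices. Names have $\Ot(n)$ bits, and properties 2 and 3 hold.

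For property 1, we use Lemma~\ref{lem:ports} and three further computations. The number $\mu$ costs $\Ot(1)$ gates by the extended Euclidean algorithm. Converting $j$ to base $\theta^b$ and back costs $\Ot(bh)$ Boolean gates by fast radix conversion \cite[Chapter 9]{GG13}. Finally we need $\rho\cdot e$.

The contribution of the claims to $\rho\cdot e$ costs $\Ot(n)$. For the true values, note that the endpoints of the step assigned to $c$ are among $q_{c-1},q_c,q_{c+1}$. Their contribution therefore splits into $3k$ sums, one for each player $i$ and offset $o\in\{-1,0,1\}$, of the form
\[ \sum_{c\in\{(i,1),\dots,(i,n)\}}\rho'_c\,T_c(q_{c+o}). \]
Each $\rho'_c$ is zero or a digit of $\rho$, and the points in each sum are consecutive on the staircase. So Theorem~\ref{thm:eval}(b) computes each sum with $\Ot(K)$ gates.
\end{proof}

\section{From Paths to Bimatrix Games}

In this section we turn $H$ into a game, using only a constant number of copies of its circuits. Let $\Lambda=2^\ell$.

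\subsection{A Fixed-Point Problem in the Plane}

\begin{lemma}[Planar Circuit]\label{lem:plane}
There are an absolute constant $\kappa>0$ and a circuit of size $\Ot(K)$, with real input $z\in[0,\Lambda]^2$ and outputs $F(z)\in[0,\Lambda]^2$ and $p(z)$, such that $p(z)$ is a good point whenever $\|F(z)-z\|_\infty\le\kappa$. Conversely, every good point equals $p(z)$ for some $z$ with $F(z)=z$.
\end{lemma}

\begin{proof}
Divide $[0,\Lambda]^2$ into unit cells, indexed by column and row. Route each arc $u\to v$ of $H$ from cell $(u,u)$ along row $u$ to cell $(v,u)$, and then along column $v$ to cell $(v,v)$. Each side of a cell is crossed by at most one route. The crossings of a cell are determined by its position, the successor of its row and the predecessor of its column. As many routes enter a cell as leave it, except at the cells $(u,u)$ where $u$ is an end. For $u\ne0$ we call these \emph{end cells}.

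We define a continuous vector field $f$, starting with the sides. On an uncrossed side, $f$ is the constant $f_0=(-1,-1)/\sqrt2$. On a crossed side, $f$ makes one full turn around the unit circle, from $f_0$ to $f_0$. We orient this turn so that it contributes $-1$ to the winding number of the cell that the route leaves, and $+1$ to that of the cell it enters.

The two outer sides of cell $(0,0)$ are an exception. From the point $(1,0)$ to the origin, $f$ turns clockwise from $f_0$ to $-f_0$. From the origin to $(0,1)$, it continues clockwise back to $f_0$. This contributes $+1$, which cancels the route leaving vertex 0. Note that $f$ never points straight down on the bottom side, never points straight left on the left side, and points inward at the origin.

Every cell other than an end cell now has winding number 0, so $f$ extends to it by unit vectors. In an end cell with center $o$, set $f(o+r(w-o))=\max\{0,2r-1\}f(w)$ for $w$ on the boundary and $r\in[0,1]$. The \emph{type} of a cell records its crossings and which of its sides are outer. There are finitely many types, and we fix one extension for each.

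Let $\Phi(z)$ be $z+f(z)$, with each coordinate truncated to $[0,\Lambda]$. There is no fixed point of $\Phi$ on the outer boundary. So its fixed points are the zeros of $f$, which form the central squares of side $1/2$ in the end cells. By compactness and the finiteness of the set of types, there is an absolute $\kappa>0$ with the following property. If $\|\Phi(z)-z\|_\infty\le2\kappa$, then $z$ lies in an end cell, at distance at least $1/8$ from its boundary.

Choose an absolute constant $t\ge3$ such that $f$ varies by at most $\kappa/2$ over $\ell_\infty$ distance $2^{-t}$. On the lattice $2^{-t}\mathbb Z^2$, approximate $f$ within $\kappa/2$ by rationals, keeping its zeros. Given a lattice point in binary, this approximation is computed by one successor call, one predecessor call, $O(\ell)$ further gates and a table of constant size.

For a real number $w\ge0$, replace the test $w\ge2^r$ in bit extraction by
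\[ 10\max\{0,w-2^r+1/10\}-10\max\{0,w-2^r\}. \]
We then obtain the bits of $\lfloor w\rfloor$, unless the fractional part of $w$ exceeds $9/10$. Apply this to both coordinates of $2^tz+(j/5,j/5)$, for $j=0,\dots,4$. Each coordinate spoils at most one value of $j$. So at least three values of $j$ give lattice points of $[0,\Lambda]^2$ within $2^{-t}$ of $z$.

Run the circuit for the approximation of $f$ on all five results, and take the median in each coordinate. This is within $\kappa$ of $f(z)$. Add it to $z$ and truncate to get $F(z)$, so that $\|F(z)-\Phi(z)\|_\infty\le\kappa$. To get $p(z)$, extract the bits of $\lfloor z_1\rfloor$ in the same way and output the field named in Theorem~\ref{thm:graph}.

If $\|F(z)-z\|_\infty\le\kappa$, then $z$ is in an end cell and the fractional part of $z_1$ is at most $7/8$. Hence $p(z)$ is good. Conversely, at the center of an end cell at least three of the five evaluations return 0, so $F(z)=z$.
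\end{proof}

\subsection{The Polymatrix Game}

In a polymatrix game, each player's expected payoffs are a sum $\sum_{i'\ne i}M^{i,i'}y^{i'}$ of linear functions of the other players' mixed strategies.

\begin{lemma}[Circuit to Polymatrix]\label{lem:poly}
In polynomial time one can construct a polymatrix game $G_m$, with $\Ot(K)$ strategies in total and matrix entries in $[0,1]$, and an accuracy $0<\epsilon_m<1$, with the following properties. In every $\epsilon_m$-WSNE, the first $k$ players play an $\epsilon_k$-WSNE of $G_k$. Conversely, if $p$ is good and $\|p^i\|=L$ for all $i$, then they play $p/L$ in some exact Nash equilibrium.
\end{lemma}

\begin{proof}
We use the standard gadget with two binary players $P$ and $Q$. The \emph{value} of $P$ is her probability of playing 1. Player $P$ gets 1 for matching $Q$, and 0 otherwise. Player $Q$ gets the value of $P$ for playing 0, and gets $\varphi$ for playing 1, where $\varphi$ is an affine function of the other players' probabilities. Let $\bar\varphi$ be $\varphi$ truncated to $[0,1]$.

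In a $\delta$-WSNE with $\delta<1$, the value of $P$ is within $\delta$ of $\bar\varphi$. If it were larger, then $Q$ and hence $P$ would play 0, a contradiction, and the other direction is symmetric. Conversely, suppose that the value of $P$ equals $\bar\varphi$. Then both players best-respond if $Q$ plays 0 when $\varphi<0$, plays 1 when $\varphi>1$, and mixes equally otherwise.

Extend the circuit of Lemma~\ref{lem:plane} to output $w_{i,a}=p_{i,a}(z)/L+3\min\{1,p_{i,a}(z)\}$. Let $R$, of polynomial bit length, bound all gate values on $[0,\Lambda]^2$. The game has the following players.
\begin{itemize}
\item For each gate, a gadget whose value represents the gate divided by $R$.
\item Two gadgets whose values represent $z_1/\Lambda$ and $z_2/\Lambda$. Their functions $\varphi$ are the output registers $F_1/\Lambda$ and $F_2/\Lambda$.
\item The $k$ original players, with mixed strategies $y^i$, and a gadget that copies each probability $y^i_a$. The payoff of player $i$ for strategy $a$ is $w_{i,a}$ minus the copy of $y^i_a$.
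\end{itemize}

Consider a $\delta$-WSNE, and let $z$ be the point that it represents. By induction over the gates, every represented register is within $\Gamma\delta$ of its exact value at $z$, for some $\Gamma$ of polynomial bit length. We can therefore choose $\delta\le1/(3L)$, of polynomial bit length, so that $\|F(z)-z\|_\infty\le\kappa$ and each original payoff is within $1/(3L)$ of $w_{i,a}(z)-y^i_a$. In particular, $p=p(z)$ is good.

Fix $i$. A strategy with $p_{i,a}=0$ earns at most $1/(3L)$, and one with $p_{i,a}>0$ earns at least $2-1/(3L)$. So the support of $y^i$ is contained in that of $p^i$. Put $r_a=y^i_a-p_{i,a}/L$. Since $0\le\sum_ar_a\le n/L$, some $a'$ in the support of $p^i$ has $r_{a'}\le n/L$. Comparing payoffs with $a'$ gives $r_a\le r_{a'}+1/L\le2n/L$ whenever $y^i_a>0$. For the other strategies, $r_a\le0$. Hence $\|r\|\le2\sum_a\max\{r_a,0\}\le4n^2/L$, and Fact~\ref{fac:good}(a) applies.

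For the converse, take a fixed point $z$ with $p(z)=p$, let $y=p/L$, and give all gadgets their exact values. Each original player earns 3 on her support and 0 elsewhere, so this is an exact equilibrium.

Finally, shift the matrices and divide them by a common factor to bring their entries into $[0,1]$. Let $\epsilon_m$ be $\delta$ divided by the same factor. The number of gates and all bounds used here can be chosen to depend only on $k$, $n$ and $\epsilon_k$.
\end{proof}

\subsection{The Bimatrix Game}

Let $G_m$ have $m$ players and $N$ strategies in total. Put $\delta=\epsilon_m/N$ and $\alpha=8m^2/\delta$. Following \cite{FT10}, let $A$ be the $N\times N$ block matrix with off-diagonal blocks $M^{i,i'}$ and with all entries of the diagonal blocks equal to $-\alpha$. The game $G_2$ is $(A,I_N)$, with $\alpha$ added to all payoffs and the result divided by $\alpha+1$. Let $\epsilon_2=\delta/(\alpha+1)$. Each original strategy is mapped to the corresponding strategy of the second player.

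\begin{lemma}[Polymatrix to Bimatrix]\label{lem:bimatrix}
In every $\epsilon_2$-WSNE of $G_2$, normalizing the blocks of the second player's strategy gives an $\epsilon_m$-WSNE of $G_m$. Conversely, every exact Nash equilibrium of $G_m$ is obtained in this way from an $(\epsilon_2/2)$-WSNE.
\end{lemma}

\begin{proof}
The first statement is \cite[Lemma 4.2]{FT10}. For the second, we work in the unscaled game $(A,I_N)$. Let $(y^1,\dots,y^m)$ be an equilibrium of $G_m$ with expected payoff vectors $u^i$. Let $v_i=\max_au^i_a\in[0,m]$, and let $\bar v$ be the mean of the $v_i$. The weights
\[ \omega_i=\frac1m+\frac{v_i-\bar v}{m\alpha} \]
are positive, sum to 1, and lie within $1/\alpha$ of $1/m$. Let the second player play $(\omega_1y^1,\dots,\omega_my^m)$, and let the first play uniformly on the same support. The second player then best-responds exactly. The first player's payoff for strategy $a$ of block $i$ is within $m/\alpha$ of
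\[ -\alpha\omega_i+\frac{u^i_a}m=\frac{\bar v-\alpha}m+\frac{u^i_a-v_i}m. \]
The last term is never positive, and it is zero on the support. So this profile is a $(2m/\alpha)$-WSNE, and $2m/\alpha\le\delta/2$.
\end{proof}

\section{A Lower Bound for Faithful Reductions}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $S\subseteq[n]^k$ contain all profiles in which player 1 plays strategy 1. Consider the game in which all players get 1 on $S$ and 0 elsewhere. Every profile in $S$ is a Nash equilibrium. No other pure profile is an $\epsilon_k$-WSNE, since player 1 gains 1 by deviating. There are at least $2^{n^k/2}$ such games.

By faithfulness, every profile in $S$ is recovered from an $(\epsilon_2/2)$-WSNE of $G_2$. By directness, every pure profile recovered from an $\epsilon_2$-WSNE lies in $S$.

We may assume that $N\le n^k$. There are then at most $N^2(2N)^{kn}=2^{O(k^2n\log n)}$ choices for the dimensions of $G_2$ and for the injections. For all but finitely many pairs $(k,n)$, it follows that at least $2^{n^k/4}$ sets $S$ share the same choice. The exceptional pairs affect only the constants. From now on we consider only these sets $S$.

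\emph{The first bound.} The set $S$ is determined by the list of support pairs $(I,J)$ of the $\epsilon_2$-WSNE of $G_2=(A,B)$. A pair is on this list exactly when a linear system in $x,y,v,v'$ is feasible. The system says that $x$ and $y$ are distributions with supports $I$ and $J$, that $(Ay)_r\le v$ for all rows $r$, that $(Ay)_r\ge v-\epsilon_2$ for $r\in I$, and likewise for $B$, $x$ and $v'$.

All these systems impose sign conditions on one list of $O(N)$ affine forms in $O(N)$ variables. Include the constant form 1 in this list. The sign vectors that the forms attain are determined by the signs of the minors of their coefficient matrix, since a chirotope determines its covectors \cite[Chapter 3]{BLS99}. There are $2^{O(N)}$ minors, each a polynomial of degree $O(N)$ in at most $2N^2$ payoffs.

By Warren's theorem, in the form that allows zero signs \cite{War68,PR93}, $s$ polynomials of degree at most $\Delta$ in $r\le s$ variables have at most $(O(\Delta s/r))^r$ sign patterns. So at most $2^{O(N^3)}$ sets $S$ can occur, and $N^3=\Omega(n^k)$.

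\emph{The second bound.} Round all payoffs of $G_2$ down to multiples of $\epsilon_2/4$. Suppose that $S$ and $S'$ give the same rounded game. Then the two bimatrix games differ entrywise by at most $\epsilon_2/4$, so an $(\epsilon_2/2)$-WSNE of either is an $\epsilon_2$-WSNE of the other. This gives $S\subseteq S'$ and $S'\subseteq S$. Hence $(5/\epsilon_2)^{2N^2}\ge2^{n^k/4}$, as required.
\end{proof}

\end{document}
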